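\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Viol}{\mathrm{Violations}_T}
\newcommand{\Unf}{\mathrm{Unfair}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\fair}[1]{\Delta\cH^{fair}_{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Individual Fairness with Logarithmically Many Violations}
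\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification under individual fairness constraints that are revealed only through the objections of auditors. For monotone auditing schemes, \citet{B24} gave an oracle-efficient algorithm with $\cO(\sqrt T)$ regret and $\cO(T^{3/4})$ fairness violations. Under the same assumptions, we give an oracle-efficient algorithm with $\cO(\sqrt T)$ regret and $\cO(\log T)$ violations. We obtain the same two rates when labels are observed only after positive predictions, where the previous bounds were $\cO(T^{2/3})$ and $\cO(T^{5/6})$. We then show that the logarithm is necessary. With $N$ hypotheses, $k$ individuals per round, and a baseline that is fair with margin $\epsilon$, the minimax number of violations at regret $R$ is $\Theta(\epsilon^{-2}\log N\log(kT/R))$ over a wide range of parameters. Finally, we show that without a margin the optimal frontier of regret and violations is $(T^{1-b},T^{2b})$ for $0\le b\le 1/2$, up to logarithmic factors, and that when auditors have no tolerance at all, one of the two must be linear.
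\end{abstract}

\section{Introduction}

A lender, an employer, or an admissions office that relies on a predictor owes each applicant a treatment comparable to that of similar applicants. \citet{DHPRZ12} formalized this requirement as a Lipschitz condition with respect to a similarity metric. In practice, the metric is rarely available. It is much easier to find people who can look at a few decisions and point to a pair that was handled unfairly.

\citet{GJKR18} built an online learning model on this kind of feedback. They obtained $\sqrt T$ regret with a number of fairness violations logarithmic in $T$, assuming linear rewards, a Mahalanobis metric, and an auditor who lists every violation. \citet{BJW20} removed all three assumptions. \citet{BR23} added panels of auditors and one-sided label feedback, and \citet{B24} allowed any monotone rule for combining the opinions of a panel. The bounds in these general models, however, are all polynomial in $T$. The best oracle-efficient guarantee, due to \citet{B24}, is regret $\cO(T^{1/2+2b})$ with $\cO(T^{3/4-b})$ violations, for $0\le b\le1/4$. That work closes by asking how many violations are unavoidable at a given level of regret, and whether one can compete with all fair policies, rather than with those that are fair with a margin.

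In this work, we show that the general model admits a logarithmic number of violations as well, and we answer both questions.

\subsection{Overview of Results}

Let $N$ be the size of the hypothesis class, $s$ the size of a separating set for it, and $k$ the number of individuals per round. Violations are counted when they exceed a tolerance $\alpha$, and regret is measured against policies that are fair at tolerance $\alpha-\epsilon$. The main theorems of \citet{B24} are stated for $\epsilon=\alpha$.

After recalling the auditing model (Section~\ref{sec:audit}), we give an oracle-efficient algorithm with regret $\cO(k\sqrt{sT\log N})$ and $\cO(\epsilon^{-2}s\log N\log T)$ violations. It follows a perturbed leader, and multiplies both the noise and the penalty for unfairness by a fixed factor after each objection. A variant that enumerates the class has no dependence on $s$ (Section~\ref{sec:online}).

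We extend the algorithm to one-sided label feedback, with the same rates in $T$ and an expected $\tilde\cO(\epsilon^{-2}+k)$ oracle calls per round (Section~\ref{sec:partial}).

\begin{center}
\begin{tabular}{llccc}
\hline
Labels & & Regret & Violations & Oracle calls per round\\
\hline
Full & \citet{B24} & $T^{1/2}$ & $T^{3/4}$ & $\tilde\cO(\epsilon^{-2})$\\
 & Theorem~\ref{thm:main} & $T^{1/2}$ & $\log T$ & $\tilde\cO(\epsilon^{-2})$\\
One-sided & \citet{B24} & $T^{2/3}$ & $T^{5/6}$ & $\tilde\cO(\epsilon^{-2}+k^2T^{1/3})$\\
 & Theorem~\ref{thm:partial} & $T^{1/2}$ & $\log T$ & $\tilde\cO(\epsilon^{-2}+k)$, in expectation\\
\hline
\end{tabular}
\end{center}

We then prove that regret $R$ requires $\Omega(\epsilon^{-2}\log N\log(kT/R))$ violations. This matches our enumerating algorithm up to a constant, and our oracle-efficient algorithm up to a factor of $\cO(s)$. We also determine the optimal rates for $\epsilon=0$, up to logarithmic factors, and prove an impossibility result for $\alpha=0$ (Section~\ref{sec:lower}). Open problems appear in Section~\ref{sec:conclusion}.

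\subsection{Related Work}

The closest work is \citet{B24}. We take from it the model, the use of a reported pair as a linear penalty, and the idea of auditing a sampled approximation of the policy at a slightly smaller tolerance.

Our problem is related to online optimization with adversarial constraints. There, \citet{SV24} obtained $\cO(\sqrt T)$ regret with $\cO(\sqrt T\log T)$ cumulative violation, using a multiplier that is exponential in the violation so far. For experts, \citet{SV25} obtained regret $\tilde\cO(\sqrt T+T^\beta)$ with cumulative violation $\tilde\cO(T^{1-\beta})$, and in two dimensions \citet{BMV26} obtained $\cO(\sqrt T)$ with $\cO(T^{1/3})$. The exponential multiplier in our algorithm is the idea of Sinha and Vaze. At regret $\sqrt T$, their multiplier grows at a rate of about $T^{-1/2}$. We show that a margin permits a rate that does not depend on $T$, for the same reason that it yields mistake bounds for Winnow \citep{L88}. Our bounds count rounds in which the margin is exceeded, and do not improve the bounds on cumulative violation in those works.

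Our oracle-efficient algorithms use the perturbation of Context-FTPL \citep{SKS16}. Its stability is proved by shifting the noise on the separating set, as in \citet{SKS16} and \citet{NRW19}. For partial information we combine geometric resampling \citep{NB13} with implicit exploration \citep{KNVM14,N15}. Appendix~\ref{app:related} discusses further related work.

\section{Individual Fairness and Monotone Auditing Schemes}\label{sec:audit}

Let $\cX$ be a feature space, and let $\cH$ be a class of $N\ge2$ classifiers $h:\cX\to\{0,1\}$, one of which is constant. A policy is a distribution $\pi\in\Delta\cH$, and $\pi(x):=\Pr_{h\sim\pi}[h(x)=1]$. For $u\in\R^\cH$ we write $\ip{\pi}{u}:=\E_{h\sim\pi}u(h)$ and $\osc(u):=\max_hu(h)-\min_hu(h)$. We also write $(a)_+:=\max\{a,0\}$.

\begin{definition}[Auditor]
An auditor is given by a symmetric function $d:\cX^2\to[0,1]$. The auditor \emph{objects} to $\pi$ on the ordered pair $(x,x')$ at tolerance $\beta\ge0$ if $\pi(x)-\pi(x')>d(x,x')+\beta$.
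\end{definition}

\begin{definition}[Monotone auditing scheme, \citealp{B24}]
A monotone auditing scheme $\cS$ consists of some number $m$ of auditors and a coordinatewise nondecreasing function $f:\{0,1\}^m\to\{0,1\}$ with $f(0,\dots,0)=0$.\footnote{The last condition only excludes $f\equiv1$, under which no policy is fair and regret is undefined.} It \emph{flags} $(x,x')$ for $\pi$ at tolerance $\beta$ if $f$ equals $1$ on the indicator vector of the objecting auditors. For $\bar x\in\cX^k$, the report $\vec\cS(\pi,\bar x,\beta)$ is an arbitrary flagged pair of entries of $\bar x$, or $\Null$ if there is none.
\end{definition}

\begin{lemma}\label{lem:monotone}
Suppose $\cS$ flags $(x,x')$ for $\pi$ at tolerance $\beta$, and $\pi'(x)-\pi'(x')-\beta'\ge\pi(x)-\pi(x')-\beta$. Then $\cS$ flags $(x,x')$ for $\pi'$ at tolerance $\beta'$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
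Every auditor who objects in the first case also objects in the second, and $f$ is nondecreasing.
\end{proof}

\section{Online Learning with Individual Fairness}\label{sec:online}

\subsection{Online Learning Setting}

Fix $0<\epsilon\le\alpha\le1$. Algorithm~\ref{alg:setting} describes the interaction between a learner $\mathbf L$ and an adaptive adversary $\mathbf A$.

\begin{algorithm}[H]
\caption{Online Learning with Individual Fairness}\label{alg:setting}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE $\mathbf L$ commits to a policy $\pi^t\in\Delta\cH$;
\STATE $\mathbf A$, knowing $\pi^t$, chooses individuals $\bar x^t\in\cX^k$, labels $\bar y^t\in\{0,1\}^k$, and a monotone scheme $\cS^t$;
\STATE $\mathbf L$ sees $\bar x^t$, draws $h^t\sim\pi^t$, and predicts $h^t(\bar x^{t,i})$ for each $i\in[k]$;
\STATE $\mathbf L$ receives $\bar y^t$ and one report $\rho^t$ from $\cS^t$;
\ENDFOR
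\end{algorithmic}
\end{algorithm}

\begin{definition}[Regret and violations]
Let $\ell^t(h):=\frac1k\sum_{i=1}^k\one[h(\bar x^{t,i})\ne\bar y^{t,i}]$ and $\Unf^t_\beta(\pi):=\one[\vec\cS^t(\pi,\bar x^t,\beta)\ne\Null]$. Let $\fair{\beta}$ be the set of policies with $\Unf^t_\beta(\pi)=0$ for all $t\in[T]$. For $U\subseteq\Delta\cH$, define
\[
\Reg(U):=k\cdot\sup_{\pi\in U}\sum_{t=1}^T\ip{\pi^t-\pi}{\ell^t},
\qquad
\Viol:=\sum_{t=1}^T\Unf^t_\alpha(\pi^t).
\]
\end{definition}

The baseline is $\fair{\alpha-\epsilon}$, which always contains the constant classifier.

Two ways of obtaining the report appear in \citet{B24}, and we cover both. In a \emph{direct audit}, $\rho^t=\vec\cS^t(\pi^t,\bar x^t,\alpha)$. An oracle-efficient learner can only sample from $\pi^t$, and so the algorithms in that work use a \emph{sampled audit}. Given $\delta\in(0,1)$, ours is the following. After the adversary's move, the learner draws
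\[
M:=\left\lceil32\epsilon^{-2}\ln(8kT/\delta)\right\rceil
\]
classifiers independently from $\pi^t$, forms their empirical distribution $\tilde\pi^t$, and receives $\rho^t=\vec\cS^t(\tilde\pi^t,\bar x^t,\alpha-\epsilon/4)$. In both cases, regret and violations are those of $\pi^t$. The analysis uses only the following property of the reports.

\begin{definition}[Reliable report]\label{def:reliable}
If $\rho^t=(x,x')$, let $v^t:=1$ and $g^t(h):=h(x)-h(x')$. If $\rho^t=\Null$, let $v^t:=0$ and $g^t:=0$. The report $\rho^t$ is \emph{reliable} if
\[
\Unf^t_\alpha(\pi^t)\le v^t
\qquad\text{and}\qquad
\ip{\pi^t-\pi}{g^t}\ge\frac\epsilon2v^t\quad\text{for all }\pi\in\fair{\alpha-\epsilon}.
\]
\end{definition}

\subsection{On Achieving Logarithmically Many Violations}

A reliable report separates $\pi^t$ from the whole baseline by a margin. If accuracy were of no concern, multiplicative updates on the reported pairs would therefore produce only $\cO(\epsilon^{-2}\log N)$ reports. The difficulty is that updates for accuracy can undo this progress.

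They can do so, however, only if the learner is more accurate than the baseline. Suppose that accuracy updates use a learning rate $1/\lambda$, where $\lambda\ge\sqrt{T/\log N}$, and that the number of reports is a large multiple of $\epsilon^{-2}\log N$. Then the learner must be \emph{ahead} of every baseline policy by about $\lambda\log N$. This lead is enough to pay for doubling $\lambda$. No lead can exceed $T$, so there are only $\cO(\log T)$ doublings. Our algorithm is a gradual version of this scheme.

\subsection{Reduction to a Smooth Leader}

We first isolate what we need from the underlying learning rule.

\begin{definition}[Smooth leader]\label{def:leader}
A $(D,\kappa,\nu)$-smooth leader is a map $P:\R^\cH\to\Delta\cH$, together with a concave function $\Phi:\R^\cH\to\R$, such that for all $F,u\in\R^\cH$:
\begin{enumerate}
\item[(a)] $\Phi(F)\le\min_hF(h)$ and $\Phi(0)\ge-D$.
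\item[(b)] $\Phi(F+u)-\Phi(F)\ge\ip{P(F)}{u}-\frac\kappa2\osc(u)^2$.
\item[(c)] If $u\ge0$, then $\Phi(F+u)-\Phi(F)\ge\left(1-\frac\nu2\|u\|_\infty\right)_+\ip{P(F)}{u}$.
\end{enumerate}
\end{definition}

Property (c) is needed only under partial information. We will use two smooth leaders. The \emph{exponential rule} is Hedge \citep{FS97}, in which $P(F)$ gives $h$ probability proportional to $e^{-F(h)}$.

The second rule relies on the two assumptions of \citet{B24}. We are given a \emph{separating set} $Q\subseteq\cX$ of size $s$, meaning that distinct classifiers in $\cH$ differ somewhere on $Q$. We are also given a weighted ERM \emph{oracle}, which minimizes any function $h\mapsto\sum_ja_jh(x_j)$ with real weights $a_j$ over $\cH$. In the \emph{Laplace rule} \citep{SKS16}, $P(F)$ is the distribution of
\[
\operatorname*{argmin}_{h\in\cH}\Big[F(h)-\sum_{x\in Q}Z_xh(x)\Big],
\]
where the $Z_x$ are independent with density $\frac12e^{-|z|}$. Up to an additive constant, every $F$ in our algorithms is of the form accepted by the oracle. One draw from $P(F)$ thus costs one oracle call.

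\begin{lemma}\label{lem:leaders}
The exponential rule is a $(\ln N,1,1)$-smooth leader. The Laplace rule is a $(W,W,s)$-smooth leader, where $W:=\sqrt{2s\ln N}$.
\end{lemma}

The proof is in Appendix~\ref{app:online}. From here on, $P$ is one of these two rules. Our construction is given in Algorithm~\ref{alg:full}. The parameter $B$ is a budget for the regret divided by $k$.

\begin{algorithm}[H]
\caption{Reduction to a Smooth Leader}\label{alg:full}
\begin{algorithmic}
\STATE {\bfseries Input:} $(D,\kappa,\nu)$-smooth leader $P$, margin $\epsilon$, budget $B>0$
\STATE $\mathbf L$ sets $F^0=0$, $\lambda^1=B/D$, $\theta=\epsilon/(16\kappa)$, $r=\epsilon^2/(128\kappa D)$;
\FOR{$t=1,\dots,T$}
\STATE $\mathbf L$ commits to $\pi^t=P(F^{t-1}/\lambda^t)$, sees $\bar x^t$, and predicts with $h^t\sim\pi^t$;
\STATE $\mathbf L$ obtains $\rho^t$ from a direct or sampled audit, and forms $v^t,g^t$;
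\STATE $\mathbf L$ sets $\hat\ell^t=\ell^t$; \COMMENT{replaced by an estimate in Section~\ref{sec:partial}}
\STATE $\mathbf L$ sets $F^t=F^{t-1}+\hat\ell^t+\theta\lambda^tg^t$ and $\lambda^{t+1}=(1+rv^t)\lambda^t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:full} with the Laplace rule and $B=\sqrt{2sT\ln N}$. Against any adversary, with probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item \textbf{Accuracy}: $\Reg(\fair{\alpha-\epsilon})\le2k\sqrt{2sT\ln N}$.
\item \textbf{Fairness}: $\Viol\le512\,\epsilon^{-2}s\ln N\cdot\ln(3+\sqrt T)$.
\end{enumerate}
The algorithm makes at most $M+1=\tilde\cO(\epsilon^{-2})$ oracle calls per round. More generally, with either rule and any $B\ge\sqrt{\kappa DT}$, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\Reg(\fair{\alpha-\epsilon})\le2kB,\qquad \Viol\le\frac{256\kappa D}{\epsilon^2}\ln\Big(3+\frac TB\Big).
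\end{equation}
\end{theorem}

\begin{remark}
Under direct audits, the bounds hold with probability one, and one oracle call per round suffices. The number of violations does not depend on $k$ in either case.
\end{remark}

We prove the theorem using two lemmas. The first is proved in Appendix~\ref{app:online}.

\begin{lemma}\label{lem:reliable}
Under direct audits, all reports are reliable. Under sampled audits, all reports are reliable with probability at least $1-\delta/4$.
\end{lemma}

The second lemma holds for arbitrary vectors $\hat\ell^t$, which will let us reuse it in Section~\ref{sec:partial}. Let $\Phi_\lambda(F):=\lambda\Phi(F/\lambda)$, and define
\[
\Gamma^t(u):=\Phi_{\lambda^t}(F^{t-1}+u)-\Phi_{\lambda^t}(F^{t-1}).
\]
The function $\Gamma^t$ is concave. Properties (b) and (c) become
\begin{align}
\Gamma^t(u)&\ge\ip{\pi^t}{u}-\frac{\kappa}{2\lambda^t}\osc(u)^2,\label{eq:b}\\
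\Gamma^t(u)&\ge\Big(1-\frac{\nu\|u\|_\infty}{2\lambda^t}\Big)_+\ip{\pi^t}{u}\qquad\text{for }u\ge0.\label{eq:c}
\end{align}

\begin{lemma}\label{lem:master}
Run Algorithm~\ref{alg:full} with arbitrary $\hat\ell^1,\dots,\hat\ell^T\in\R^\cH$, and let $V:=\sum_tv^t$. If all reports are reliable, then for every $\pi\in\fair{\alpha-\epsilon}$,
\[
\sum_{t=1}^T\Big(\tfrac12\Gamma^t(2\hat\ell^t)-\ip{\pi}{\hat\ell^t}\Big)+B(1+r)^V\le2B.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
We bound the change of the potential in round $t$. By concavity,
\begin{equation}\label{eq:split}
\Phi_{\lambda^t}(F^t)-\Phi_{\lambda^t}(F^{t-1})\ge\tfrac12\Gamma^t(2\hat\ell^t)+\tfrac12\Gamma^t(2\theta\lambda^tg^t).
\end{equation}
For the second term,
\begin{align}
\tfrac12\Gamma^t(2\theta\lambda^tg^t)
&\stackrel{(i)}{\ge}\theta\lambda^t\ip{\pi^t}{g^t}-4\kappa\theta^2\lambda^tv^t\notag\\
&\stackrel{(ii)}{\ge}\theta\lambda^t\ip{\pi}{g^t}+\Big(\frac{\theta\epsilon}2-4\kappa\theta^2\Big)\lambda^tv^t\notag\\
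&\stackrel{(iii)}{=}\theta\lambda^t\ip{\pi}{g^t}+2D(\lambda^{t+1}-\lambda^t).\label{eq:gain}
\end{align}
The steps are justified as follows.

$(i)$ Equation~\eqref{eq:b}, with $\osc(g^t)\le2v^t$.

$(ii)$ Reliability of $\rho^t$.

$(iii)$ We have $\theta\epsilon/2-4\kappa\theta^2=\epsilon^2/(64\kappa)=2Dr$ and $r\lambda^tv^t=\lambda^{t+1}-\lambda^t$.

Next, we account for the change of scale. For $\lambda'\ge\lambda$, the vector $F/\lambda'$ is a convex combination of $F/\lambda$ and $0$, with weight $\lambda/\lambda'$ on the former. Concavity and property (a) give
\begin{equation}\label{eq:scale}
\Phi_{\lambda'}(F)\ge\Phi_\lambda(F)+(\lambda'-\lambda)\Phi(0)\ge\Phi_\lambda(F)-D(\lambda'-\lambda).
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:gain} and \eqref{eq:scale},
\[
\Phi_{\lambda^{t+1}}(F^t)-\Phi_{\lambda^t}(F^{t-1})\ge\tfrac12\Gamma^t(2\hat\ell^t)+\theta\lambda^t\ip{\pi}{g^t}+D(\lambda^{t+1}-\lambda^t).
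\]
Sum over $t$. By property (a), the left side sums to at most
\[
\ip{\pi}{F^T}+D\lambda^1=\sum_{t=1}^T\ip{\pi}{\hat\ell^t}+\sum_{t=1}^T\theta\lambda^t\ip{\pi}{g^t}+D\lambda^1.
\]
The terms involving $g^t$ cancel. The lemma follows, since $D\lambda^1=B$ and $D\lambda^{T+1}=B(1+r)^V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reliable}, we may assume that all reports are reliable. Since $\osc(\ell^t)\le1$ and $\lambda^t\ge B/D$, Equation~\eqref{eq:b} gives $\frac12\Gamma^t(2\ell^t)\ge\ip{\pi^t}{\ell^t}-\kappa D/B$. Hence, by Lemma~\ref{lem:master}, every $\pi\in\fair{\alpha-\epsilon}$ satisfies
\[
\sum_{t=1}^T\ip{\pi^t-\pi}{\ell^t}+B(1+r)^V\le2B+\frac{\kappa DT}{B}\le3B.
\]
The regret bound in \eqref{eq:general} follows from $(1+r)^V\ge1$.

For the violations, note that the baseline is nonempty and that the sum on the left is at least $-T$. Thus $(1+r)^V\le3+T/B$. Both rules have $r\le1$, so $\ln(1+r)\ge r/2$, and
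\[
\Viol\le V\le\frac2r\ln\Big(3+\frac TB\Big)=\frac{256\kappa D}{\epsilon^2}\ln\Big(3+\frac TB\Big).
\]
For the Laplace rule, $\kappa D=2s\ln N\ge1$, and the stated choice of $B$ has $T/B\le\sqrt T$. Each round uses one draw to predict and at most $M$ draws for the audit.
\end{proof}

\section{Partial Information}\label{sec:partial}

\subsection{Online Classification with One-Sided Label Feedback}

A lender never learns whether a rejected applicant would have repaid. To model this, we modify Algorithm~\ref{alg:setting} so that the learner receives $\bar y^{t,i}$ only if $h^t(\bar x^{t,i})=1$. This is the apple tasting feedback of \citet{HLL00}. Audits, regret, and violations are defined as before.

As in \citet{BLRWW19} and \citet{BR23}, we shift the loss so that its unknown part is nonnegative and is incurred only by positive predictions. Let
\[
\chi^{t,i}(h):=(1-\bar y^{t,i})\,h(\bar x^{t,i}),\qquad
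w^t(h):=\frac1k\sum_{i=1}^k\big(1-h(\bar x^{t,i})\big),\qquad
\bar\ell^t:=w^t+\frac2k\sum_{i=1}^k\chi^{t,i}.
\]
Then $\bar\ell^t(h)=\ell^t(h)+\frac1k\sum_i(1-\bar y^{t,i})$ for every $h$, so $\bar\ell^t$ and $\ell^t$ define the same regret.

\subsection{Reduction to a Smooth Leader with Geometric Resampling}

Let $\Lambda:=\ln(4N/\delta)$ and $\gamma:=\sqrt{\Lambda/T}$. We run Algorithm~\ref{alg:full}, with $\hat\ell^t$ computed by Algorithm~\ref{alg:partial} from fresh randomness. The estimate uses $\bar y^{t,i}$ only when $K^{t,i}>0$, in which case this label has been observed.

\begin{algorithm}[H]
\caption{Loss Estimation in Round $t$}\label{alg:partial}
\begin{algorithmic}
\FOR{$i=1,\dots,k$}
\IF{$h^t(\bar x^{t,i})=0$}
\STATE $\mathbf L$ sets $K^{t,i}=0$;
\ELSE
\STATE $\mathbf L$ runs independent trials, each drawing $h\sim\pi^t$ and a coin with $\Pr[\text{heads}]=1-e^{-\gamma}$;
\STATE $\mathbf L$ stops at the first trial with $h(\bar x^{t,i})=1$ or heads, and sets $K^{t,i}$ to the number of trials;
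\ENDIF
\ENDFOR
\STATE $\mathbf L$ sets $\hat\ell^t=w^t+\frac2k\sum_{i=1}^kK^{t,i}\chi^{t,i}$;
\end{algorithmic}
\end{algorithm}

The estimate can be large when a positive prediction is unlikely. In that case, however, it is large only on classifiers that $\pi^t$ rarely draws. Property (c) exploits this, and is the source of the improvement from $T^{2/3}$ to $\sqrt T$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:partial}
Run Algorithm~\ref{alg:full} with either rule, the estimates of Algorithm~\ref{alg:partial}, and $B\ge\sqrt{T\max\{\nu D,\Lambda\}}$. Under one-sided label feedback, against any adversary, with probability at least $1-\delta$,
\[
\Reg(\fair{\alpha-\epsilon})\le27kB,\qquad\Viol\le\frac{256\kappa D}{\epsilon^2}\ln\Big(28+\frac TB\Big).
\]
In particular, the Laplace rule with the smallest such $B$ gives:
\begin{enumerate}
\item \textbf{Accuracy}: $\Reg(\fair{\alpha-\epsilon})\le\cO\Big(k\sqrt T\big(s^{3/4}\ln^{1/4}N+\sqrt{\ln(1/\delta)}\big)\Big)$.
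\item \textbf{Fairness}: $\Viol\le512\,\epsilon^{-2}s\ln N\cdot\ln(28+\sqrt T)$.
\end{enumerate}
The expected number of oracle calls in each round is at most $M+k+1$.
\end{theorem}

Let $\E_t$ denote expectation conditional on everything up to and including the adversary's choice of $(\bar x^t,\bar y^t,\cS^t)$. The next lemma is proved in Appendix~\ref{app:rest}.

\begin{lemma}\label{lem:resampling}
Fix $t,i$, and write $K=K^{t,i}$ and $p=\pi^t(\bar x^{t,i})$. Then
\[
\E_tK\le1,\qquad p\,\E_tK\ge p-\gamma,\qquad p\,\E_tK^2\le2,\qquad\E_te^{\gamma(K-1)}\le1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
We compare each of the two loss terms in Lemma~\ref{lem:master} with the corresponding true loss. Note that $\gamma T=\Lambda/\gamma=\sqrt{T\Lambda}\le B$ and $\sum_t\nu/\lambda^t\le\nu DT/B\le B$.

\emph{The baseline.} Fix $h\in\cH$, and let
\[
X^t:=\tfrac12\big(\hat\ell^t(h)-\bar\ell^t(h)\big)=\frac1k\sum_{i=1}^k\chi^{t,i}(h)(K^{t,i}-1).
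\]
Since $\chi^{t,i}(h)\in\{0,1\}$, convexity of the exponential and Lemma~\ref{lem:resampling} give $\E_te^{\gamma X^t}\le1$. Thus $\E\exp(\gamma\sum_tX^t)\le1$, and by Markov's inequality $\sum_tX^t\le\Lambda/\gamma$ except with probability $e^{-\Lambda}$. By a union bound over $h$, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:baseline}
\sum_{t=1}^T\ip{\pi}{\hat\ell^t}\le\sum_{t=1}^T\ip{\pi}{\bar\ell^t}+2B\qquad\text{for all }\pi\in\Delta\cH.
\end{equation}

\emph{The learner.} Write $2\hat\ell^t$ as the convex combination $\frac12(4w^t)+\frac1{2k}\sum_i8K^{t,i}\chi^{t,i}$. By concavity, Equation~\eqref{eq:c}, and $0\le w^t\le1$,
\begin{equation}\label{eq:round}
\tfrac12\Gamma^t(2\hat\ell^t)\ge\frac14\Gamma^t(4w^t)+\frac1{4k}\sum_{i=1}^k\Gamma^t(8K^{t,i}\chi^{t,i})\ge\ip{\pi^t}{w^t}-\frac{2\nu}{\lambda^t}+2Y^t,
\end{equation}
where
\[
Y^t:=\frac1k\sum_{i=1}^k\ip{\pi^t}{\chi^{t,i}}K^{t,i}\Big(1-\frac{4\nu K^{t,i}}{\lambda^t}\Big)_+\ge0.
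\]
Each $\ip{\pi^t}{\chi^{t,i}}$ equals either $0$ or $\pi^t(\bar x^{t,i})$. Lemma~\ref{lem:resampling} and convexity of the square therefore give
\[
\E_tY^t\ge\frac1k\sum_{i=1}^k\ip{\pi^t}{\chi^{t,i}}-\gamma-\frac{8\nu}{\lambda^t},\qquad\E_t(Y^t)^2\le2.
\]
As $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we get $\E_t\exp(\gamma(\E_tY^t-Y^t))\le e^{\gamma^2}$. By Markov's inequality again, except with probability $e^{-\Lambda}\le\delta/4$, we have $\sum_t(\E_tY^t-Y^t)\le\gamma T+\Lambda/\gamma\le2B$. On this event,
\[
\sum_{t=1}^TY^t\ge\sum_{t=1}^T\frac1k\sum_{i=1}^k\ip{\pi^t}{\chi^{t,i}}-11B,
\]
and summing \eqref{eq:round} gives
\begin{equation}\label{eq:learner}
\sum_{t=1}^T\tfrac12\Gamma^t(2\hat\ell^t)\ge\sum_{t=1}^T\ip{\pi^t}{\bar\ell^t}-24B.
\end{equation}

\emph{Combining the bounds.} With probability at least $1-\delta$, all reports are reliable and both \eqref{eq:baseline} and \eqref{eq:learner} hold. Lemma~\ref{lem:master} then gives, for every $\pi\in\fair{\alpha-\epsilon}$,
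\[
\sum_{t=1}^T\ip{\pi^t-\pi}{\ell^t}+B(1+r)^V\le28B.
\]
Both bounds follow as in the proof of Theorem~\ref{thm:main}. For the Laplace rule, $\nu D=s\sqrt{2s\ln N}$, which is at least $\ln N$ because $N\le2^s$. Round $t$ uses at most $M+1+\sum_iK^{t,i}$ oracle calls, and $\E_tK^{t,i}\le1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Regret of order $k\sqrt T$ is unavoidable even if no auditor ever objects \citep{CBL06}. We now turn to the number of violations. The bounds in this section hold with full label feedback, a single auditor in each round, and either type of audit.

Each class below can also be given a separating set of size $\lceil\log_2|\cH|\rceil$. To do so, add that many unused points, and let the classifiers spell out distinct binary strings on them, with the zero string assigned to the zero classifier.

\subsection{The Optimal Number of Violations}

\begin{theorem}\label{thm:lower}
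Let $k\ge2$, $T\ge3$, $\alpha\le1/2$, $0<\epsilon\le\min\{\alpha,1/64\}$, $N\ge\epsilon^{-8}\ln^2T$, and $\sqrt{T\ln N}\le B\le\epsilon^2T$. There is a class of at most $N$ classifiers, including a constant one, and an adversary such that every run of every learner satisfies
\[
\Reg(\fair{\alpha-\epsilon})\ge kB\qquad\text{or}\qquad\Viol\ge10^{-6}\,\frac{\ln N}{\epsilon^2}\ln\frac TB.
\]
Moreover, for every randomized learner, some adversary forces one of these inequalities in expectation.
\end{theorem}

\begin{remark}
Suppose also that $B\ge3\sqrt{T\ln N}$. By \eqref{eq:general}, the exponential rule with budget $B/3$ has regret below $kB$ and $\cO(\epsilon^{-2}\ln N\ln(T/B))$ violations, for every class of size at most $N$. Theorem~\ref{thm:lower} is therefore tight up to a universal constant. In particular, regret $\cO(T^a)$ requires $\Omega(\log T)$ violations for every $a<1$, already for classes of size polylogarithmic in $T$.
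\end{remark}

The adversary repeatedly offers the learner an individual on whom a higher prediction would be more accurate. A learner who takes the offer is found unfair, and a learner who declines many offers suffers regret. There are two obstacles. First, a small class must support many independent offers. Second, the learner can safely exceed the baseline by $\epsilon$ on every offer, and so builds up a lead. We handle the second obstacle by doubling the duration of the offers from stage to stage. For the first, we use a special case of known results on random sign polytopes \citep{GH02,LPRT05}, which we prove in Appendix~\ref{app:rest} for completeness.

\begin{lemma}\label{lem:cube}
For integers $L,q\ge1$ and $n=Lq$, there is a set $\Sigma\subseteq\{-1,1\}^n$ with $|\Sigma|\le3Lq^211^L$ whose convex hull contains $\big[-\frac1{4\sqrt q},\frac1{4\sqrt q}\big]^n$.
\end{lemma}

The next lemma allows $\epsilon=0$, for use in Section~\ref{sec:margin}.

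\begin{lemma}\label{lem:adversary}
Let $k\ge2$ and $0\le\epsilon\le\alpha\le1/2$. Let $L,q,\tau,J$ be positive integers, and set $n=Lq$ and $\zeta=1/(8\sqrt q)$. Suppose that $\zeta\ge8\epsilon$ and $n\tau(2^J-1)\le T$. There is a class of at most $7JLq^211^L$ classifiers, including a constant one, and an adversary such that every run of every learner satisfies
\[
\Reg(\fair{\alpha-\epsilon})\ge k\tau n\zeta/8\qquad\text{or}\qquad\Viol>Jn/2.
\]
For every randomized learner, some adversary forces one of these inequalities in expectation.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:adversary}]
\emph{The class.} Take distinct points $x_0$ and $x_{j,i}$ for $j\in[J]$, $i\in[n]$, and take $\Sigma$ from Lemma~\ref{lem:cube}. The class consists of the zero classifier and, for each $(j,\sigma,\xi)\in[J]\times\Sigma\times\{0,1\}$, a classifier with
\[
h(x_0)=0,\qquad h(x_{j,i})=\frac{1+\sigma_i}2,\qquad h(x_{j',i})=\xi\quad\text{for }j'\ne j.
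\]
Its size is at most $2J|\Sigma|+1\le7JLq^211^L$. Given $j\in[J]$ and $S\subseteq[n]$, draw $\sigma\in\Sigma$ from a distribution with mean $2\zeta\one_S$, and draw $\xi$ uniformly. The resulting policy $\pi_{j,S}$ equals $\frac12+\zeta$ on the points $x_{j,i}$ with $i\in S$, equals $\frac12$ on all other points $x_{j',i}$, and equals $0$ on $x_0$.

\emph{The adversary.} Stage $j$ consists of one offer for each $i\in[n]$ in turn. Offer $(j,i)$ lasts at most $\tau_j:=2^{j-1}\tau$ rounds. Each of these rounds presents $k-1$ copies of $x_{j,i}$, and one copy of $x_0$ with label $0$. There are two kinds of rounds.
\begin{itemize}
\item If $\pi^t(x_{j,i})\le\frac12+\epsilon$, the round is \emph{lenient}. The label of $x_{j,i}$ is $1$, and the auditor has distance $1$ between distinct points.
\item Otherwise the round is \emph{strict}. The label of $x_{j,i}$ is $0$, the auditor has distance $\frac12-\alpha+\epsilon$ between distinct points, and the offer ends.
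\end{itemize}
Every strict round is a violation on the pair $(x_{j,i},x_0)$. Let $S_j$ be the set of $i$ for which offer $(j,i)$ consists of $\tau_j$ lenient rounds. Stage $j$ then contains $n-|S_j|$ violations.

Let $\mathbf A_j$ be the adversary that plays stages $1,\dots,j$ and then idles, presenting only copies of $x_0$ with label $0$. Idle rounds cause no errors and no objections. The stages take at most $n\tau(2^j-1)\le\min\{T,2n\tau_j\}$ rounds.

\emph{The regret against $\mathbf A_j$.} Let $\pi^*:=\pi_{j,S_j}$. In every strict round, $\pi^*$ equals $\frac12$ on the offered point. Hence $\pi^*\in\fair{\alpha-\epsilon}$, and strict rounds contribute nonnegative regret against $\pi^*$. A lenient round that offers $x$ contributes $(k-1)(\pi^*(x)-\pi^t(x))$. This is at least $(k-1)(\zeta-\epsilon)$ if $x=x_{j,i}$ with $i\in S_j$, and at least $-(k-1)\epsilon$ otherwise. Therefore,
\begin{equation}\label{eq:stage}
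\Reg(\fair{\alpha-\epsilon})\ge(k-1)\tau_j\big(\zeta|S_j|-2\epsilon n\big)\ge(k-1)\tau_j\zeta\Big(|S_j|-\frac n4\Big).
\end{equation}

For the first claim, the adversary starts idling after the first stage with $|S_j|\ge n/2$. If there is such a stage, \eqref{eq:stage} is at least $k\tau n\zeta/8$. Otherwise, each of the $J$ stages has more than $n/2$ violations.

For the second claim, note that $S_j$ has the same distribution under $\mathbf A_j$ and $\mathbf A_J$. If $\E|S_j|\ge n/2$ for some $j$, use $\mathbf A_j$ and take expectations in \eqref{eq:stage}. Otherwise, use $\mathbf A_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:adversary} with
\[
L=\Big\lfloor\frac{\ln N}7\Big\rfloor,\qquad q=\Big\lfloor\frac1{(64\epsilon)^2}\Big\rfloor,\qquad\tau=\Big\lceil\frac B{\epsilon n}\Big\rceil,\qquad J=\Big\lfloor\log_2\frac{\epsilon T}{2B}\Big\rfloor.
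\]
Since $N\ge2^{48}$ and $\epsilon\le1/64$, we have $L\ge(\ln N)/14$, $q\ge2^{-13}\epsilon^{-2}$, and $\zeta\ge8\epsilon$. Since $\epsilon\ge\sqrt{B/T}$ and $T/B\ge2^{12}$,
\[
J\ge\tfrac12\log_2(T/B)-2\ge\tfrac13\log_2(T/B).
\]
To check the horizon, note that $1\le n\le\epsilon^{-2}\ln N\le\epsilon^{-2}B^2/T\le B$. Thus $n\tau\le2B/\epsilon$, and $n\tau2^J\le T$. To check the size of the class, note that $L11^L\le22^L\le\sqrt N$ and
\[
7Jq^2\le7(64\epsilon)^{-4}\log_2T\le\epsilon^{-4}\ln T\le\sqrt N.
\]
Finally, $k\tau n\zeta/8\ge k\tau n\epsilon\ge kB$, and
\[
\frac{Jn}2\ge\frac{\ln N\cdot\log_2(T/B)}{6\cdot14\cdot2^{13}\,\epsilon^2}\ge10^{-6}\,\frac{\ln N}{\epsilon^2}\ln\frac TB.\qedhere
\]
\end{proof}

\subsection{On Competing Without a Margin}\label{sec:margin}

We now hold the baseline to the same tolerance as the learner. The picture changes considerably.

\begin{theorem}\label{thm:margin}
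Let $k\ge2$ and $T\ge2$.
\begin{enumerate}
\item Let $0<\alpha\le1$ and $0\le b\le1/2$. With probability at least $1-\delta$, the algorithm of Theorem~\ref{thm:main} with $\epsilon=\alpha T^{-b}$ satisfies
\[
\Reg(\fair{\alpha})\le2k\sqrt{2sT\ln N}+kT^{1-b},\qquad\Viol\le\cO\big(\alpha^{-2}T^{2b}s\ln N\ln T\big).
\]
\item Let $0<\alpha\le1/2$, and let $1\le V\le T/2$ be an integer. For some class of at most $308V^2$ classifiers, an adversary can force $\Reg(\fair{\alpha})\ge kT/(200\sqrt V)$ or $\Viol>V$.
\item Let $\alpha=0$. For some class of $T+2$ classifiers, an adversary can force $\Reg(\fair{0})+k\cdot\Viol\ge kT$.
\end{enumerate}
\end{theorem}

\begin{remark}
The classes in parts 2 and 3 have $s,\ln N=\cO(\log T)$. Thus, among bounds polynomial in $s$ and $\ln N$, the frontier $(T^{1-b},T^{2b})$ is optimal up to logarithmic factors for each fixed $\alpha\in(0,1/2]$. The best common exponent for regret and violations is $2/3$.
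\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
For part 1, let $\pi\in\fair{\alpha}$, let $h_0$ be the constant classifier, and set $\pi':=(1-T^{-b})\pi+T^{-b}h_0$. For every pair $(x,x')$,
\[
\pi'(x)-\pi'(x')-(\alpha-\epsilon)=(1-T^{-b})\big(\pi(x)-\pi(x')-\alpha\big).
\]
Distances are nonnegative, so an auditor who objects to $\pi'$ at tolerance $\alpha-\epsilon$ also objects to $\pi$ at tolerance $\alpha$. By monotonicity, $\pi'\in\fair{\alpha-\epsilon}$. The total error of $\pi'$ exceeds that of $\pi$ by at most $kT^{1-b}$, and Theorem~\ref{thm:main} gives the claim.

For part 2, apply Lemma~\ref{lem:adversary} with $\epsilon=0$, $L=J=1$, $q=2V$, and $\tau=\lfloor T/(2V)\rfloor$. Then $n\tau\ge T/2$, so $k\tau n\zeta/8\ge kT/(128\sqrt{2V})\ge kT/(200\sqrt V)$.

For part 3, take points $z,x_0,x_1,\dots,x_{T+1}$. Let $h_0\equiv0$, and for $j\in[T+1]$ let $h_j$ be the indicator of $\{z,x_j\}$. The auditor has $d\equiv0$. If $\pi^t$ gives positive weight to some $h_j$ with $j\ge1$, the adversary presents $(x_j,x_0,\dots,x_0)$ with all labels $0$, and the round is a violation. Otherwise it presents $k$ copies of $z$ with label $1$, and the learner makes $k$ errors. Some $x_j$ with $j\ge1$ is never presented. The corresponding $h_j$ lies in $\fair{0}$ and makes no errors.
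\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Against a baseline that is fair with a margin, $\sqrt T$ regret is compatible with logarithmically many violations. This holds for arbitrary monotone auditing schemes and under one-sided feedback, and the logarithm cannot be removed in general.

Several questions remain. Our oracle-efficient bound on violations exceeds the minimax bound by a factor of order $s$, and we do not know whether this gap is inherent. Our lower bounds use an adversary who sees the deployed policy, as the model allows. A randomized learner might do better against an oblivious adversary. Finally, our efficient algorithms still need a separating set. It would be interesting to remove this requirement when individuals are drawn from a distribution and only the labels and auditors are adversarial.

\appendix

\section{Extended Related Work}\label{app:related}

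The analysis of perturbed leaders through a smoothed potential follows \citet{ALST14}. Property (c) of Definition~\ref{def:leader} plays the role of differential consistency in \citet{ALT15}. Multiplicative stability of oracle-efficient learners was used for small-loss bounds by \citet{WHMA22} and \citet{BS25}. For Gaussian noise, \citet{BDGR22} and \citet{BS25} control stability by the expected supremum of the perturbation. Equation~\eqref{eq:tv} below is a bound in the same spirit for Laplace noise.

With a separating set and semi-bandit feedback, \citet{SKS16} obtain regret of order $T^{2/3}$, a rate that \citet{B24} inherits. Oracle-efficient $\tilde\cO(\sqrt T)$ bounds were recently proved for classification with i.i.d.\ inputs \citep{BuH26}, for contextual bandits with i.i.d.\ contexts that the learner can sample \citep{BH26}, and for linear bandits by a perturbed leader \citep{W26}. These results do not cover adversarially chosen contexts with a general hypothesis class, and they do not involve fairness constraints.

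\section{Proofs from Section~\ref{sec:online}}\label{app:online}

\begin{proof}[Proof of Lemma~\ref{lem:leaders}]
\emph{The exponential rule.} Take $\Phi(F)=-\ln\sum_he^{-F(h)}$, which is concave and satisfies (a). We have
\[
\Phi(F+u)-\Phi(F)=-\ln\E_{h\sim P(F)}e^{-u(h)}.
\]
Hoeffding's lemma gives (b). For $u\ge0$, the right side is nonnegative, and it is at least $1-\E e^{-u}\ge\E[u-u^2/2]$. This gives (c).

\emph{The Laplace rule.} Let $\sigma_h:=(2h(x)-1)_{x\in Q}\in\{-1,1\}^s$. These vectors are distinct, so $N\le2^s$. Take
\[
\Phi(F):=\E\min_{h\in\cH}\Big[F(h)-\tfrac12\ip{Z}{\sigma_h}\Big].
\]
This function is concave. The objective differs from the one defining $P(F)$ by a term independent of $h$. Its minimizer is almost surely unique and has distribution $P(F)$. We write $P_h(F)$ for the probability of $h$.

\emph{Property (a).} Since $\E Z=0$, we have $\Phi(F)\le\min_hF(h)$. For $\eta^2\le1/2$, we have $\E e^{\eta Z_x}=(1-\eta^2)^{-1}\le e^{2\eta^2}$. Taking $\eta=\sqrt{\ln N/(2s)}$, which satisfies this condition, Jensen's inequality gives
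\[
-\Phi(0)=\frac12\E\max_h\ip{Z}{\sigma_h}\le\frac1{2\eta}\ln\sum_h\E e^{\eta\ip{Z}{\sigma_h}}\le\frac{\ln N+2s\eta^2}{2\eta}=W.
\]

\emph{Stability.} Fix $F,u$, and let $c=\osc(u)$. Let $C_h\subseteq\R^s$ be the set of noise vectors for which $h$ is the unique minimizer under $F$. Shifting the noise by $c\sigma_h$ increases the advantage of $h$ over any $h'\ne h$ by $\frac c2\ip{\sigma_h}{\sigma_h-\sigma_{h'}}\ge c$. Adding $u$ to $F$ reduces that advantage by at most $c$. Hence, on $C_h+c\sigma_h$, the classifier $h$ is the unique minimizer under both $F$ and $F+u$. By a change of variables,
\begin{equation}\label{eq:shift}
\min\{P_h(F),P_h(F+u)\}\ge\E\Big[\one[Z\in C_h]\,e^{\|Z\|_1-\|Z+c\sigma_h\|_1}\Big].
\end{equation}
The exponent is at least $-sc$, so
\begin{equation}\label{eq:mult}
P_h(F+u)\ge\big(1-s\osc(u)\big)P_h(F).
\end{equation}

For a second consequence, note that for $z\in\R$ and $\sigma\in\{-1,1\}$,
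\[
|z+c\sigma|-|z|\le c\,\sigma\sgn(z)+2c\,\one[|z|\le c],
\]
and that $\Pr[|Z_x|\le c]\le c$. Sum \eqref{eq:shift} over $h$ and use $e^{-a}\ge1-a$. The sets $C_h$ partition $\R^s$ up to a null set, so the total variation distance satisfies
\[
\mathrm{TV}\big(P(F),P(F+u)\big)\le c\,\E\max_h\ip{\sgn Z}{\sigma_h}+2sc^2\le Wc+2sc^2.
\]
The last step is Massart's finite class bound, as $\sgn Z$ is uniform on $\{-1,1\}^s$. Splitting $u$ into $n$ equal increments improves the right side to $Wc+2sc^2/n$. Letting $n\to\infty$,
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(P(F),P(F+u)\big)\le W\osc(u).
\end{equation}

\emph{Properties (b) and (c).} For fixed noise, the minimum under $F+au$ is piecewise linear in $a$, with derivative $u(h)$ wherever $h$ is the unique minimizer. By Fubini's theorem,
\[
\Phi(F+u)-\Phi(F)=\int_0^1\ip{P(F+au)}{u}\,da.
\]
By \eqref{eq:tv}, the integrand is at least $\ip{P(F)}{u}-aW\osc(u)^2$, which gives (b). If $u\ge0$, the integrand is nonnegative, and by \eqref{eq:mult} it is at least $(1-as\|u\|_\infty)\ip{P(F)}{u}$. This gives (c).
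\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reliable}]
Consider a direct audit. Then $v^t=\Unf^t_\alpha(\pi^t)$. A reported pair is not flagged for any $\pi\in\fair{\alpha-\epsilon}$ at tolerance $\alpha-\epsilon$. Lemma~\ref{lem:monotone} therefore gives $\ip{\pi}{g^t}-(\alpha-\epsilon)<\ip{\pi^t}{g^t}-\alpha$, that is, $\ip{\pi^t-\pi}{g^t}>\epsilon$.

Consider a sampled audit. The samples are drawn after $\bar x^t$ is chosen. By Hoeffding's inequality and a union bound, except with probability $2kTe^{-M\epsilon^2/32}\le\delta/4$, we have $|\tilde\pi^t(\bar x^{t,i})-\pi^t(\bar x^{t,i})|\le\epsilon/8$ for all $t,i$. On this event, the difference in predictions on any pair from $\bar x^t$ changes by at most $\epsilon/4$ between $\pi^t$ and $\tilde\pi^t$.

By Lemma~\ref{lem:monotone}, a pair flagged for $\pi^t$ at tolerance $\alpha$ is then flagged for $\tilde\pi^t$ at tolerance $\alpha-\epsilon/4$. So $\Unf^t_\alpha(\pi^t)\le v^t$. If a pair is reported, the same lemma gives $\ip{\tilde\pi^t-\pi}{g^t}>3\epsilon/4$ for every $\pi\in\fair{\alpha-\epsilon}$, and hence $\ip{\pi^t-\pi}{g^t}>\epsilon/2$.
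\end{proof}

\section{Proofs from Sections~\ref{sec:partial} and~\ref{sec:lower}}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lem:resampling}]
If $p=0$, then $K=0$ and all four claims hold. Assume $p>0$. With probability $1-p$ we have $K=0$. Otherwise, $K$ is geometric on $\{1,2,\dots\}$ with success probability $q=1-(1-p)e^{-\gamma}$. Note that $p\le q\le p+\gamma$. Hence
\[
\E_tK=\frac pq\le1,\qquad p-p\,\E_tK=\frac{p(q-p)}q\le\gamma,\qquad p\,\E_tK^2=\frac{p^2(2-q)}{q^2}\le2.
\]
Finally, $(1-q)e^\gamma=1-p<1$, so
\[
\E_te^{\gamma K}=1-p+p\cdot\frac{qe^\gamma}{1-(1-q)e^\gamma}=1-p+qe^\gamma=e^\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $\eta=1/(4\sqrt q)$. Fix $u\in\R^n$ with $\|u\|_1=1$, and let $\sigma$ be uniform on $\{-1,1\}^n$. Split the coordinates into $L$ blocks of size $q$. For a block $I$, the sum $X_I=\sum_{i\in I}\sigma_iu_i$ is symmetric, with $\E X_I^2=\|u_I\|_2^2$ and $\E X_I^4\le3\|u_I\|_2^4$. By the Paley--Zygmund inequality,
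\[
\Pr\Big[X_I\ge\tfrac12\|u_I\|_2\Big]\ge\frac12\cdot\frac{(3/4)^2}3>\frac1{11}.
\]
The blocks are independent and $\|u_I\|_2\ge\|u_I\|_1/\sqrt q$. Thus $\Pr[\ip{\sigma}{u}\ge2\eta]\ge11^{-L}$.

Let $\Sigma$ consist of $3Lq^211^L$ independent draws of $\sigma$. For our fixed $u$, the probability that $\max_{\sigma\in\Sigma}\ip{\sigma}{u}<2\eta$ is at most $e^{-3Lq^2}$. By the standard volume bound, the unit sphere of $\ell_1^n$ has an $\eta$-net in the $\ell_1$ norm of size at most $(1+2/\eta)^n\le(9\sqrt q)^{Lq}<e^{3Lq^2}$. So for some $\Sigma$, the maximum is at least $2\eta$ at every point of the net.

Since $\|\sigma\|_\infty=1$, it follows that $\max_{\sigma\in\Sigma}\ip{\sigma}{u}\ge\eta\|u\|_1$ for all $u\in\R^n$. The two sides are the support functions of the convex hull of $\Sigma$ and of $[-\eta,\eta]^n$, which proves the containment.
\end{proof}

\end{document}
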